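# SETH-Tight Bounds for Robust Integer Programs with Small Coefficients and Few Uncertain Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetzmann, Stiller and Telha solve robust integer programs with $k$ uncertain rows by enumerating one threshold per row. If the variables are bounded by $U$, this puts a factor $U^k$ into the running time. We show that the exponent is optimal for every fixed $k$ under the Strong Exponential Time Hypothesis (SETH). This holds for integer flows on a path with parallel arcs, when only one coefficient per row may deviate, and even if arbitrary polynomial factors in the dimension, the largest coefficient and $\log U$ are free. In this regime each enumerated subproblem takes polynomial time.

In the same regime the deterministic Unbounded Knapsack Problem is polynomial. We prove that its cost robust and weight robust counterparts are NP-hard even if only the capacity $W$ is written in binary, and that SETH excludes every exponent of $W$ below one. We also give an algorithm with exponent one for simultaneous uncertainty in costs and weights.

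All lower bounds come from one construction. It encodes a formula of bounded clause width with $N$ variables into the minimization of $\sum_j (t \bmod m_j)$, where the moduli are polynomial in $N$ and the range of $t$ is only slightly larger than $2^N$.

## 1 Introduction

Budgeted uncertainty owes much of its popularity to its low computational cost. A solution has to withstand the deviation of any $\Gamma$ coefficients in a row. For binary problems with uncertain costs, Bertsimas and Sim [3] showed that this takes only $n+1$ calls to a deterministic solver.

For general integer variables the situation is less clear. As an illustration, suppose we load a ship with a few types of small items, and one type may be heavier than declared. Without uncertainty, the size of the ship hardly affects the running time, because almost all of the load consists of the most efficient type. With uncertainty, we must also decide how much capacity to hold in reserve. Is there a better way than trying all possible reserves?

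The general method of Goetzmann, Stiller and Telha [10] does try all of them. For $b,x\in\mathbb N^n$ and $1\le\Gamma\le n$ it uses the identity

$$\operatorname{top}_\Gamma(b,x):=\max_{|S|\le\Gamma}\sum_{j\in S}b_jx_j=\min_{\xi\in\mathbb N}\Big\{\Gamma\xi+\sum_j(b_jx_j-\xi)^+\Big\},\tag{1.1}$$

where the minimum is attained at the $\Gamma$-th largest product $b_jx_j$. Once the *threshold* $\xi$ is fixed, the row is separable and convex. With variables at most $U$ and coefficients at most $\Delta$, a program with $k$ uncertain rows thus reduces to $(\Delta U+1)^k$ subproblems. We determine how far this can be improved.

**Our Contribution:** We write $\mathcal O^*$ to suppress factors polynomial in $n$, $\Delta$ and $\log U$ (for knapsack problems, $\log W$). The lower bounds on running times assume SETH and hold for every $\varepsilon\in(0,1)$, already for $\Gamma=1$.

- For every fixed $k$, integer flow problems on a path with parallel arcs and $k$ uncertain rows can be solved in time $\mathcal O^*(U^k)$, but not in time $\mathcal O^*(U^{k-\varepsilon})$. One of the uncertain rows may be the objective.
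- For uncertain costs and a single equation $\sum_j x_j=B$, the exact algorithm of [10] has the optimal exponent in the threshold range. The approximation scheme of [10] has the optimal exponent in the accuracy.
- The cost robust and the weight robust Unbounded Knapsack Problem are NP-hard with unary weights, costs and deviations. Neither can be solved in time $\mathcal O^*(W^{1-\varepsilon})$.
- The Unbounded Knapsack Problem with both kinds of uncertainty can be solved in time $\mathcal O^*(W)$. The bound stated in [10] is cubic in $W$.

In all these cases the subproblem for fixed thresholds takes time $\mathcal O^*(1)$. The lower bounds therefore measure the cost of finding the thresholds.

**Related Work:** To our knowledge, no lower bound matching the enumeration of [10] was known. Chassein and Kinscherff [5] give an overview of the complexity of robust integer flows. Poss et al. [15] classify general robust programs by complexity class. Tight conditional bounds for pseudopolynomial algorithms are known for Subset Sum [1] and for packing and scheduling [4]. The hardness of Subset Sum requires large coefficients, since deterministic programs with a fixed number of constraints and unary coefficients are polynomial [9].

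Technically, the closest work is that of Eisenbrand and Rothvoß [8]. Building on Lagarias [13], they prove that directed Diophantine approximation and optimization over a mixing set are NP-hard. These problems also ask for an integer that loses little in many simultaneous roundings. Those results allow large denominators and do not determine the exponent of the range.

Storing an assignment in residues modulo primes is a classical idea [16]. Prescribed residues also underlie the lower bound of Jansen, Klein and Lassota [12] for two-stage programs. In our setting residues cannot be prescribed directly, because the inequalities $b_jx_j\le\xi$ have no constant terms and always favor the residue zero. The main work is to create constant terms while keeping the coefficients polynomial and the range close to $2^N$. Splitting the variables of a formula into $k$ parts is standard [14].

**Structure of the paper.** Section 2 presents the general construction. Section 3 applies it to uncertain costs. Section 4 treats $k$ uncertain rows and then the Unbounded Knapsack Problem (Section 4.1). The matching algorithms are in the appendix.

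## 2 Formulas as Sums of Residues

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, $y^+=\max\{y,0\}$ and $\operatorname{fr}(y)=y-\lfloor y\rfloor$. An *$\omega$-formula* is a CNF formula with at most $\omega$ literals per clause and no repeated clauses. SETH [11] states that for every $\varepsilon>0$ there is an $\omega$ such that satisfiability of $\omega$-formulas with $N$ variables cannot be decided in time $\mathcal O(2^{(1-\varepsilon)N})$.

Throughout, $\omega\ge3$ and $\delta>0$ are fixed and $N$ is sufficiently large. Within a reduction, *polynomial* means $N^{\mathcal O(1)}$, with an exponent that may depend on $\omega$, $\delta$ and $k$.

**Definition 1 (Sawtooth Sums and Residue Sums).** *For positive integers $m_1,\dots,m_n$, not necessarily distinct, the functions*

$$S(t)=\sum_{j\in[n]}\operatorname{fr}(t/m_j)\qquad\text{and}\qquad F(t)=\sum_{j\in[n]}(t\bmod m_j)$$

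*on the integers are called a* sawtooth sum *and a* residue sum. *Their* size *is $\sum_j m_j$.*

Residue sums measure the rounding loss caused by a threshold. If $x\in\mathbb N^n$ satisfies $m_jx_j\le t$ for all $j$, then

$$nt-\sum_{j\in[n]}m_jx_j\ \ge\ F(t),\qquad\text{with equality for } x_j=\lfloor t/m_j\rfloor.\tag{2.1}$$

Sawtooth sums are easier to construct, so we begin with them.

**Theorem 2 (Encoding).** *There are integers $T$ and $L$ with $2^N\le T\le2^{(1+\delta)N}$ and $L$ polynomial, a set of* good *integers in $[T-1]$, and a map $z$ from the good integers to $\{0,1\}^N$, such that:*

*(a) Every vector in $\{0,1\}^N$ equals $z(t)$ for a good $t$ with $T/L\le t\le T-T/L$.*

*(b) There are a sawtooth sum $G$ and a rational $g\in(0,1)$ such that $G(t)=g$ for good $t$, and $G(t)\ge g+\frac15$ for all other $t\in[T-1]$.*

*(c) For every $f:\{0,1\}^N\to\{0,1\}$ depending on at most $\omega$ given coordinates, there are a sawtooth sum $S_f$ and a rational $\kappa_f\ge0$ such that $S_f(t)=\kappa_f+f(z(t))$ for good $t$.*

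*The sums have polynomial size, and $T,L,G,g,S_f,\kappa_f$ can be computed in polynomial time.*

We first fix the parameters. Let

$$s=\lceil(2/\delta)\log_2(20N)\rceil,\qquad h=\lceil N/s\rceil,\qquad R=10N\cdot2^s.$$

By the prime number theorem there are distinct primes $p_1,\dots,p_h\in(R,2R]$. Choose a further prime $p_0$ with $(2R)^\omega<p_0\le2(2R)^\omega$. All these primes are polynomial and can be found by sieving. Their product $P=p_0p_1\cdots p_h$ satisfies

$$N\le\log_2P\le h\big(s+\log_2(20N)\big)+\log_2p_0\le(1+\delta/2)N+\mathcal O(\log N).\tag{2.2}$$

Let $\mathcal M$ be the set of products of at least one and at most $\omega+1$ distinct primes among $p_0,\dots,p_h$. Its largest element $M$ is polynomial.

We would like to use terms $\operatorname{fr}(et/m)$ with arbitrary integers $e$ and $m\in\mathcal M$. The next lemma provides all of them at once, at the price of a factor $2^{o(N)}$ in the range.

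**Lemma 3.** *In polynomial time one can compute a set $\mathcal Q\subseteq[M^3]$ whose least common multiple $Q$ is coprime to $P$, satisfies $\log Q=o(N)$, and has the following property. For every $m\in\mathcal M$ and every integer $e$ one can compute in polynomial time an $m'\le M^4$ with*

$$\operatorname{fr}(et/m)=\operatorname{fr}(t/m')\qquad\text{for all multiples } t \text{ of } Q.$$

*Proof.* Call a positive integer *smooth* if it has no prime factor above $\sqrt N$. Smooth numbers are coprime to $P$. Dickman's theorem [7] states that, for fixed $u\ge1$, the proportion of integers in $[y]$ without a prime factor above $y^{1/u}$ tends to a positive limit as $y\to\infty$. Choose a constant $u$ with $M\le N^{u/2}$. Then there is a constant $\gamma>0$ such that $[m]$ contains at least $\gamma m$ smooth numbers for every $m\in\mathcal M$.

Consider the pairs $(m,a)$ where $m\in\mathcal M$ and $a$ is a unit modulo $m$. A number $v\in[M^2]$ *serves* such a pair if $v$ is coprime to $P$ and $v\sigma\equiv a\pmod m$ for some smooth $\sigma\le m$.

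Fix a pair. There are at least $\gamma m$ distinct unit classes $a\sigma^{-1}$ modulo $m$. Each contains a progression of $J=\lfloor M^2/m\rfloor\ge M$ numbers in $[M^2]$ with difference $m$. A prime $p_i$ that divides $m$ divides none of them. Any other $p_i$ divides at most $\lceil J/p_i\rceil\le2J/R$ of them. As $2(h+1)/R\le\frac12$, at least $J/2\ge M^2/(4m)$ of them are coprime to $P$. Hence the pair is served by at least $\gamma M^2/4$ numbers.

By averaging, for any set of pairs some $v$ serves at least a $\gamma/4$ fraction of the set. There are at most $M^2$ pairs, so greedy selection finds a set $V$ of $\mathcal O(\log N)$ numbers that serves them all. Put

$$\mathcal Q=\{v\sigma: v\in V,\ \sigma\le M\text{ smooth}\}.$$

Each prime up to $\sqrt N$ contributes a factor of at most $M$ to the least common multiple of the numbers $\sigma$. Thus $Q\le M^{2|V|+\sqrt N}$, and $Q$ is coprime to $P$.

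Finally, bring $e/m$ to lowest terms. If it is an integer, take $m'=1$. Otherwise its denominator is still in $\mathcal M$, so we may assume that $e$ is a unit modulo $m$. Choose $q\in\mathcal Q$ with $qe\equiv1\pmod m$. If $Q\mid t$, then $et\equiv t/q\pmod m$, so $m'=qm$ has the required property. □

We call the replacement of terms $\operatorname{fr}(et/m)$ by the terms $\operatorname{fr}(t/m')$ their *realization*.

*Proof of Theorem 2.* Set $T=PQ$ and $L=2p_1$. The bounds on $T$ follow from (2.2) and Lemma 3. Let $K=\lfloor p_0/(4h)\rfloor$ and $\lambda=hK/p_0$. Since $p_0\ge20h$, we have $\frac15\le\lambda\le\frac14$. Call $t\in[T-1]$ *good* if

$$Q\mid t,\qquad t\equiv1\pmod{p_0},\qquad\operatorname{fr}(t/p_i)\le K/p_0\quad\text{for all } i\in[h].$$

Split the $N$ coordinates into $h$ blocks of length at most $s$. Block $i$ of $z(t)$ consists of the lowest binary digits of $t\bmod p_i$.

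(a) We have $p_iK/p_0\ge R/(5h)\ge2^{s+1}$, so all residues below $2^{s+1}$ are permitted modulo $p_i$. By the Chinese remainder theorem, every vector is represented by two good integers that differ by $2^s$ modulo $p_1$ and agree modulo $T/p_1$. Their cyclic distance modulo $T$ is at least $T/p_1$. One of them therefore has cyclic distance at least $T/L$ from zero.

(b) Let $g=3\lambda\le\frac34$. Let $G$ be the sum of $\sum_{q\in\mathcal Q}q\operatorname{fr}(t/q)$ and the realization of

$$2hK\operatorname{fr}\Big(\frac t{p_0}\Big)+\sum_{i\in[h]}\Big(\operatorname{fr}\Big(\frac t{p_i}\Big)+\operatorname{fr}\Big(\frac{Kt}{p_0}-\frac t{p_i}\Big)\Big).$$

Integer factors stand for repeated terms, and the size of $G$ is polynomial.

If $Q\nmid t$, the sum over $\mathcal Q$ gives $G(t)\ge1$. Now let $Q\mid t$. The value $\operatorname{fr}(\alpha)+\operatorname{fr}(\beta-\alpha)$ equals $\operatorname{fr}(\beta)+1$ if $\operatorname{fr}(\alpha)>\operatorname{fr}(\beta)$, and $\operatorname{fr}(\beta)$ otherwise. Therefore

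$$G(t)=2hK\operatorname{fr}\Big(\frac t{p_0}\Big)+h\operatorname{fr}\Big(\frac{Kt}{p_0}\Big)+\Big|\Big\{i\in[h]:\operatorname{fr}\Big(\frac t{p_i}\Big)>\operatorname{fr}\Big(\frac{Kt}{p_0}\Big)\Big\}\Big|.$$

We distinguish three cases according to $r=t\bmod p_0$.

- If $r\ge2$, the first term is at least $4\lambda\ge g+\frac15$.
- If $r=0$, some $p_i$ does not divide $t$, because $0<t<T$. The last term is then at least $1$.
- If $r=1$, the first two terms add up to $g$. The last term is zero if $t$ is good and at least $1$ otherwise.

(c) Let $m$ be a product of between one and $\omega$ of the primes $p_1,\dots,p_h$, including those of all blocks on which $f$ depends. We can compute a set $Y$ of residues modulo $m$ such that, for good $t$, we have $f(z(t))=1$ exactly if $t\bmod m\in Y$.

For every residue $y$ and every integer $t$,

$$\operatorname{fr}\Big(\frac{t-y-1}m\Big)+\sum_{\substack{0\le a<m\\a\not\equiv-y}}\operatorname{fr}\Big(\frac{t+a}m\Big)=\frac{m-1}2-\frac1m+\begin{cases}1&\text{if } t\equiv y\pmod m,\\0&\text{otherwise.}\end{cases}\tag{2.3}$$

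Indeed, the sum over all $a$ is $(m-1)/2$, and we have replaced its term $\operatorname{fr}((t-y)/m)$ by $\operatorname{fr}((t-y-1)/m)$.

The shifts in (2.3) are supplied by the congruence $t\equiv1\pmod{p_0}$. For $0\le a<m$ put $e_a=\lceil ap_0/m\rceil$ and $\eta_a=e_a/p_0-a/m$. Then $0\le\eta_a<1/p_0<1/m$, so for good $t$

$$\operatorname{fr}\Big(\frac tm+\frac{e_at}{p_0}\Big)=\operatorname{fr}\Big(\frac{t+a}m\Big)+\eta_a.\tag{2.4}$$

The left side can be realized, as $mp_0\in\mathcal M$. Sum (2.3) over $y\in Y$ and replace each shifted term by the corresponding realization of (2.4). The result is a sawtooth sum with at most $m^2$ terms. On good integers it exceeds $f(z(t))$ by an explicit non-negative constant. □

Converting sawtooth sums into residue sums by clearing denominators could make their size superpolynomial. We round instead.

**Lemma 4.** *Given sawtooth sums $S_1,\dots,S_k$ of polynomial size and a polynomially bounded rational $\kappa\ge0$, one can compute in polynomial time residue sums $F_1,\dots,F_k$ of polynomial size and a polynomial $\tau\in\mathbb N$ such that, for all integers $t_1,\dots,t_k$,*

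$$\sum_iS_i(t_i)\le\kappa\ \Rightarrow\ \sum_iF_i(t_i)\le\tau,\qquad\quad\sum_iS_i(t_i)\ge\kappa+\tfrac15\ \Rightarrow\ \sum_iF_i(t_i)>\tau.$$

*Proof.* Let $B$ be the total size of the $S_i$ and let $\Lambda=5(B+1)$. Replace each term $\operatorname{fr}(t/m)$ by $\lceil\Lambda/m\rceil$ copies of $t\bmod m$. Their sum exceeds $\Lambda\operatorname{fr}(t/m)$ by an amount in $[0,m)$. Hence

$$0\le\sum_iF_i(t_i)-\Lambda\sum_iS_i(t_i)\le B,$$

and $\tau=\lfloor\Lambda\kappa\rfloor+B$ has both properties. □

**Corollary 5.** *From an $\omega$-formula with $N$ variables one can compute in polynomial time a residue sum $F$ of polynomial size and a polynomial $\tau\in\mathbb N$ with the following properties. If the formula is satisfiable, then $F(t)\le\tau$ for some integer $t\in[T/L,\,T-T/L]$. Otherwise $F(t)>\tau$ for all $t\in[T-1]$.*

*Proof.* Apply Theorem 2(c) to the indicator that a clause $C$ is violated, obtaining $S_C$ and $\kappa_C$. Each $\kappa_C$ is at most the size of $S_C$. Put

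$$\kappa'=\sum_C\kappa_C,\qquad A=\lceil5(\kappa'+1)\rceil,\qquad S=A\cdot G+\sum_CS_C,\qquad\kappa=Ag+\kappa'.$$

For good $t$, the difference $S(t)-\kappa$ is the number of clauses violated by $z(t)$. For all other $t\in[T-1]$ we have $S(t)\ge Ag+A/5\ge\kappa+1$. The claim follows from Theorem 2(a) and Lemma 4. □

All our lower bounds end with the same calculation. We call a reduction *$k$-tight for a parameter $Z$* if, for all fixed $\omega$ and $\delta$, it maps $\omega$-formulas with $kN$ variables in polynomial time to equivalent instances with polynomial coefficients and $Z\le2^{(1+\delta)N}N^{\mathcal O(1)}$. Right-hand sides and bounds on variables do not count as coefficients.

**Lemma 6.** *A problem with a $k$-tight reduction for $Z$ is NP-hard even with unary coefficients. Under SETH it has no algorithm with running time $\mathcal O^*(Z^{k-\varepsilon})$ for any $\varepsilon\in(0,1)$.*

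*Proof.* Padding makes the number of variables a multiple of $k$. The first claim is the case $\omega=3$. For the second take $\delta=\varepsilon/(2k)$. The algorithm would decide formulas with $kN$ variables in time $2^{(k-\varepsilon/2)N}N^{\mathcal O(1)}$ for every $\omega$, contradicting SETH. □

## 3 Uncertainty in the Objective

We start with a feasible set over which linear functions are minimized greedily.

**Definition 7 (Cost Robust Allocation).** *Given $c,d\in\{0,\dots,\Delta\}^n$, $u\in\{0,\dots,U\}^n$, $B\in[nU]$ and $\Gamma\in[n]$, solve*

$$\min\Big\{c^{\mathrm T}x+\operatorname{top}_\Gamma(d,x):\ x\in\mathbb N^n,\ x\le u,\ \sum_jx_j=B\Big\}.$$

For a fixed threshold this problem is polynomial. Let $\overline\vartheta=\max_ju_jd_j$. Theorem 3 of [10] solves it exactly with $\mathcal O(\overline\vartheta)$ thresholds. Theorem 5 of [10] finds a $(1+\eta)$-approximation with $\mathcal O(\eta^{-1}\log\overline\vartheta)$ thresholds. Both exponents are optimal.

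**Theorem 8.** *Assume SETH and let $\varepsilon\in(0,1)$. Even for $\Gamma=1$, Cost Robust Allocation has no exact algorithm with running time $\mathcal O^*(\overline\vartheta^{\,1-\varepsilon})$. Nor is there an algorithm that, given $\eta\in(0,1)$, finds a $(1+\eta)$-approximation in time $\mathcal O^*((1/\eta)^{1-\varepsilon})$.*

*Proof.* Take $F$ and $\tau$ from Corollary 5. Let $m_1,\dots,m_n$ be the moduli of $F$ and $\overline m$ their maximum. We use variables $x_0,\dots,x_n$ and set $B=nT$ and

$$(c_0,d_0,u_0)=(\overline m,\ 0,\ B-1),\qquad(c_j,d_j,u_j)=\big(\overline m-m_j,\ nm_j,\ \lfloor(T-1)/m_j\rfloor\big)\quad(j\in[n]).$$

For a feasible $x$ put $t=\max_{j\in[n]}m_jx_j$. The bounds imply $t\in[T-1]$. By (2.1), the robust cost of $x$ is

$$\overline mB+nt-\sum_{j\in[n]}m_jx_j\ \ge\ \overline mB+F(t).$$

Conversely, let $T/L\le t<T$. Then $t\ge\overline m$, so $x_j=\lfloor t/m_j\rfloor$ extends to a feasible solution of cost at most $\overline mB+F(t)$.

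Thus the optimum is at most $\overline mB+\tau$ exactly if the formula is satisfiable. Since costs are integral, an approximation with $1/\eta=\overline mB+\tau+1$ decides this as well. We have $\overline\vartheta\le nT$, so the reduction is $1$-tight both for $\overline\vartheta$ and for $1/\eta$. Lemma 6 completes the proof. □

*Remark.* The feasible set has a bounded totally unimodular description. Unless P = NP, our reduction therefore rules out the polynomial algorithm asserted for this class in Theorem 10 of the preprint [10]. The gap is in its Lemma 9, which claims that the optimal value $C^*(\vartheta)$ for a fixed threshold is convex. For $X=\{0,1\}$, $c=-1$, $d=2$ and $\Gamma=1$ we have $C^*(\vartheta)=\vartheta+\min\{0,(2-\vartheta)^+-1\}$, with values $0,1,1$ at $\vartheta=0,1,2$. The pseudopolynomial algorithm is not affected.

## 4 Uncertainty in Constraints

We now show that $k$ thresholds may have to be searched jointly. A *chain network* is a directed path whose arcs have been replaced by bundles of parallel arcs. A flow in it sends the same total amount, which is not prescribed, through every bundle.

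**Definition 9 (Robust Chain Flow with $k$ Uncertain Rows).** *Let $X$ be the set of integer flows in a chain network with $n$ arcs and integer bounds $0\le\ell_j\le x_j\le u_j\le U$. For $i\in[k]$ let*

$$R_i(x)=a_i^{\mathrm T}x+\operatorname{top}_{\Gamma_i}(b_i,x).$$

*The problem with* certain costs *is to minimize $c^{\mathrm T}x$ over $x\in X$ subject to $R_i(x)\le r_i$ for $i\in[k]$. The problem with* uncertain costs *is to minimize $R_k(x)$ over $x\in X$ subject to $R_i(x)\le r_i$ for $i<k$. The entries of $c,a_i\in\mathbb Z^n$ and $b_i\in\mathbb N^n$ have absolute value at most $\Delta$, and without loss of generality the $r_i$ are integers with $|r_i|\le2n\Delta U$.*

**Theorem 10.** *For fixed $k\ge1$, both versions of Robust Chain Flow can be solved in time $\mathcal O^*(U^k)$.*

This is the enumeration of [10] combined with a polynomial algorithm for fixed thresholds. The proof is in the appendix. Our main result is the matching lower bound.

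**Theorem 11.** *Assume SETH, and fix $k\ge1$ and $\varepsilon\in(0,1)$. Neither version of Robust Chain Flow with $k$ uncertain rows can be solved in time $\mathcal O^*(U^{k-\varepsilon})$, even if all $\Gamma_i=1$. With certain costs, this holds for deciding feasibility.*

*Proof.* Split the $kN$ variables of an $\omega$-formula into $k$ parts of size $N$. Part $i$ will receive the assignment $z(t_i)$ from Theorem 2. For a clause $C$, let $f_{C,i}$ indicate that no literal of $C$ belonging to part $i$ is true. Consider the conditions

$$G(t_i)\le g\quad(i\in[k]),\qquad\quad\sum_{i\in[k]}S_{f_{C,i}}(t_i)\le k-1+\sum_{i\in[k]}\kappa_{f_{C,i}}\quad(C\text{ a clause}).$$

Apply Lemma 4 to each condition, using empty sums for absent variables. We obtain polynomially many inequalities $\sum_iF_{\nu i}(t_i)\le\tau_\nu$, indexed by $\nu$.

For $t\in[T-1]^k$, the first $k$ inequalities hold exactly if all $t_i$ are good. For good $t_i$, the condition for $C$ holds if $C$ is satisfied and fails by $1$ otherwise. Hence the inequalities have a common solution in $[T-1]^k$ exactly if the formula is satisfiable.

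By adding terms $t\bmod1$ we give all $F_{\nu i}$ the same number $H$ of terms. Inequality $\nu$ then reads

$$H\sum_{i\in[k]}t_i\ \le\ \tau_\nu+\sum_{i\in[k]}\ \sum_{m\text{ in }F_{\nu i}}m\lfloor t_i/m\rfloor,\tag{4.1}$$

where the moduli are counted with multiplicity. We turn the left side into a flow value and the right side into the capacity of a bundle.

The first bundle has $k$ arcs, with flows $y_i\in[H,\,H(T-1)]$. For each $\nu$ there is one further bundle, whose arcs have lower bound zero. It contains

- one arc of capacity $\tau_\nu$, and
- for each $i$ and each term $t\bmod m$ of $F_{\nu i}$, exactly $m$ arcs of *type $(i,m)$* and capacity $T$.

In row $i$, the variable $y_i$ has nominal coefficient $-1$ and every arc of type $(i,m)$ has deviation $Hm$. All other entries are zero, $\Gamma_i=1$ and $r_i=0$. Thus $R_i(x)\le0$ says that

$$x_e\le\lfloor y_i/(Hm)\rfloor\qquad\text{for all } m \text{ and all arcs } e \text{ of type }(i,m).$$

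Given a feasible flow, put $t_i=\lfloor y_i/H\rfloor\in[T-1]$. An arc of type $(i,m)$ carries at most $\lfloor t_i/m\rfloor$, and every bundle carries $\sum_iy_i\ge H\sum_it_i$. Hence (4.1) holds for all $\nu$.

Conversely, given a solution of (4.1) in $[T-1]^k$, put $y_i=Ht_i$. In bundle $\nu$, the integer limits $\tau_\nu$ and $\lfloor t_i/m\rfloor$ add up to at least $\sum_iy_i$. So this amount can be routed integrally while satisfying all rows.

The number of arcs and all coefficients are polynomial, and $U\le HT$. The reduction is therefore $k$-tight for $U$, and Lemma 6 applies. For uncertain costs, use $R_k$ as the objective and ask for a solution of value at most zero. □

### 4.1 Robust Unbounded Knapsack Problems

So far, bounds on the variables have kept the thresholds away from $0$ and $T$, where the guard $G$ vanishes. The Unbounded Knapsack Problem has no such bounds, but one additional item can take over their role.

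**Definition 12 (Robust Unbounded Knapsack).** *Given a capacity $W\ge1$, weights $w\in[\Delta]^n$, vectors $c,d,b\in\{0,\dots,\Delta\}^n$ and $\Gamma_c,\Gamma_w\in[n]$, the problem* RUKP *is*

$$\max\big\{c^{\mathrm T}x-\operatorname{top}_{\Gamma_c}(d,x):\ x\in\mathbb N^n,\ w^{\mathrm T}x+\operatorname{top}_{\Gamma_w}(b,x)\le W\big\}.$$

*The cost robust problem* CRUKP *is the case $b=0$. The weight robust problem* WRUKP *is the case $d=0$.*

For $b=d=0$ the problem can be solved in time $\mathcal O^*(1)$ [9]. Allowing one coefficient to deviate changes this.

**Theorem 13.** *CRUKP with $\Gamma_c=1$ and WRUKP with $\Gamma_w=1$ are NP-hard even if $w,c,d,b$ are given in unary. Under SETH, neither can be solved in time $\mathcal O^*(W^{1-\varepsilon})$ for any $\varepsilon\in(0,1)$. For CRUKP both statements hold even if $d\le c/2$.*

*Proof.* Take $F$, with moduli $m_1,\dots,m_n$, and $\tau$ from Corollary 5. Let $\sigma=2nL$. The two instances have items $0,\dots,n$ and a reference value $V$:

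| | WRUKP | CRUKP |
|---|---|---|
| Item $0$: weight, cost, deviation | $\sigma,\ \ \sigma,\ \ 1$ | $1,\ \ \sigma,\ \ 1$ |
| Item $j\in[n]$: weight, cost, deviation | $\sigma m_j,\ \ 2\sigma m_j,\ \ \sigma nm_j$ | $2nm_j,\ \ \sigma(2n+1)m_j,\ \ \sigma nm_j$ |
| Capacity $W$ | $\sigma(2nT-\tau-1)$ | $2n(nT-\tau)-1$ |
| Reference value $V$ | $W$ | $\sigma W$ |

We claim that in both cases the optimum is at least $V-\sigma\tau$ exactly if the formula is satisfiable. We use that $T\ge2^N$, while $n$, $L$, $\sigma$ and $\tau$ are polynomial.

Let $x$ be feasible with value at least $V-\sigma\tau$. Put $t=\max_{j\in[n]}m_jx_j$ and $y=\sum_{j\in[n]}m_jx_j$. The largest deviation is $E=\max\{\sigma nt,x_0\}$. The constraint and the value are

$$\begin{aligned}&\text{WRUKP:}&\sigma(x_0+y)+E&\le W,&&\text{value }\ \sigma(x_0+2y),\\&\text{CRUKP:}&x_0+2ny&\le W,&&\text{value }\ \sigma(x_0+2ny)+\sigma y-E.\end{aligned}$$

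In both cases the value is at most $V-\sigma(nt-y)$. By (2.1) we get $F(t)\le nt-y\le\tau$.

It remains to show $t\in[T-1]$. Inserting $y\ge nt-\tau$ into the constraint gives $\sigma(2nt-\tau)\le W$ and $2n(nt-\tau)\le W$, respectively. Both imply $t<T$. If $t=0$, only item $0$ is used, and the value is at most $V-W/(\sigma+1)$ and $V-W$, respectively. Both are below $V-\sigma\tau$. Hence $t\in[T-1]$, and the formula is satisfiable.

Conversely, let $F(t)\le\tau$ with $T/L\le t\le T-T/L$. Put $x_j=\lfloor t/m_j\rfloor$ for $j\in[n]$, so that $y=nt-F(t)$. Set

$$x_0=W/\sigma-nt-y\quad\text{(WRUKP)},\qquad x_0=W-2ny\quad\text{(CRUKP)}.$$

Since $T-t\ge T/L$, we have $x_0\ge0$. Since $t\ge T/L$, we have $x_0\le2n^2T\le\sigma nt$. The largest deviation is thus at most $\sigma nt$. So $x$ is feasible and has value at least $V-\sigma F(t)$.

Both reductions are $1$-tight for $W$, and Lemma 6 applies. □

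RUKP has two thresholds, so Theorem 11 might suggest that it needs time quadratic in $W$. For a single knapsack, however, the two searches can be separated.

**Theorem 14.** *RUKP can be solved in time $\mathcal O^*(W)$ for arbitrary $\Gamma_c$ and $\Gamma_w$.*

The proof is in the appendix. Thus, under SETH and up to factors polynomial in $n$, $\Delta$ and $\log W$, the optimal exponent of $W$ is exactly one for all three robust knapsack problems of [10].

## Appendix

### An Algorithm for Robust Chain Flow

**Theorem 10 (revisited).** *For fixed $k\ge1$, both versions of Robust Chain Flow can be solved in time $\mathcal O^*(U^k)$.*

*Proof.* By (1.1) it suffices to solve, for each $\xi\in\{0,\dots,\Delta U\}^k$, the problem in which $R_i(x)$ is replaced by

$$\Gamma_i\xi_i+\sum_j\big(a_{ij}x_j+(b_{ij}x_j-\xi_i)^+\big).$$

We show that each such problem takes time $\mathcal O^*(1)$.

First we split variables as in [10, Lemma 8]. Cut $[\ell_j,u_j]$ at those points $\lfloor\xi_i/b_{ij}\rfloor$ and $\lceil\xi_i/b_{ij}\rceil$, with $b_{ij}>0$, that lie inside it. On the integers of each piece, every row has a constant integer increment of absolute value at most $2\Delta$. These increments do not decrease from piece to piece.

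Replace arc $j$ by one arc with fixed flow $\ell_j$ and one parallel arc per piece. Filling the pieces from left to right is best for all rows simultaneously. We thus obtain an equivalent linear problem on a chain network with $n'\le(2k+2)n$ arcs and at most $k$ side constraints.

Apart from the side constraints, its matrix is totally unimodular. Expanding along their rows bounds every subdeterminant in absolute value by $\Xi=(2\Delta n')^k$. By the theorem of Cook et al. [6], if such an integer program has an optimum, then every optimum of its relaxation is within $\ell_\infty$-distance $n'\Xi$ of an integer optimum. After solving the relaxation, we may therefore restrict each variable to an interval of length $\mathcal O^*(1)$.

Now process the arcs bundle by bundle with a dynamic program. A state records the flow through the first bundle, the flow so far in the current bundle, and the partial sums of the side constraints. At every stage each of these at most $k+2$ integers takes $\mathcal O^*(1)$ values. We keep the cheapest partial solution for each state, check the flow value after each bundle, and check the side constraints at the end. □

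### An Algorithm for RUKP

**Theorem 14 (revisited).** *RUKP can be solved in time $\mathcal O^*(W)$ for arbitrary $\Gamma_c$ and $\Gamma_w$.*

*Proof.* By (1.1) we have to solve

$$\max\ -\Gamma_c\vartheta+\sum_j\tilde c_j(x_j)\qquad\text{s.t.}\qquad\Gamma_w\xi+\sum_j\tilde w_j(x_j)\le W\tag{A.1}$$

over $x\in\mathbb N^n$ and integers $0\le\vartheta\le\Delta W$ and $0\le\xi\le W/\Gamma_w$. Here

$$\tilde c_j(y)=c_jy-(d_jy-\vartheta)^+,\qquad\tilde w_j(y)=w_jy+(b_jy-\xi)^+.$$

The functions $\tilde c_j$ are concave. The functions $\tilde w_j$ are convex with integer slopes in $[1,2\Delta]$. Put $D=4n\Delta^2$.

*Proximity.* Fix $(\vartheta,\xi)$ and an optimum $\hat x$ of the relaxation to $\mathbb R^n_{\ge0}$. Let $x$ be an integer optimum closest to $\hat x$ in the $\ell_1$-norm. We show $\|x-\hat x\|_\infty\le D$ by the usual exchange argument.

Suppose first that $x_i\ge\hat x_i+2\Delta$ and $x_j\le\hat x_j-2\Delta$ for some $i,j$. Let $\pi_i,\mu_i$ be the right slopes of $\tilde c_i,\tilde w_i$ at $\hat x_i$. Let $\pi_j,\mu_j$ be the left slopes of $\tilde c_j,\tilde w_j$ at $\hat x_j$. A small step from $\hat x$ in the direction $v=\mu_je_i-\mu_ie_j$ preserves the weight, so $\pi_i\mu_j\le\pi_j\mu_i$.

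The integer point $x-v$ lies coordinatewise between $x$ and $\hat x$. By convexity its weight is at most that of $x$. By concavity its value exceeds that of $x$ by at least $\pi_j\mu_i-\pi_i\mu_j\ge0$. This contradicts the choice of $x$, so no such $i,j$ exist. Two cases remain.

- Let $x_i>\hat x_i+D$. Then $x_j>\hat x_j-2\Delta$ for all $j$, so $x$ is heavier than $\hat x$ by more than $D-4(n-1)\Delta^2>0$. Hence $\hat x$ leaves capacity unused, and the right slope of $\tilde c_i$ at $\hat x_i$ is non-positive. So $x-e_i$ is a closer optimum.
- Let $x_j<\hat x_j-D$. Then $x_i<\hat x_i+2\Delta$ for all $i$. Since $D-1>4(n-1)\Delta^2$, the point $x+e_j$ is lighter than $\hat x$. The left slope of $\tilde c_j$ at $\hat x_j$ is non-negative by optimality of $\hat x$. So $x+e_j$ is a closer optimum.

Both cases are impossible, which proves the bound.

*Fixed thresholds.* The *corners* of item $j$ are $0$, $\vartheta/d_j$ (if $d_j>0$) and $\xi/b_j$ (if $b_j>0$). They cut $\mathbb R_{\ge0}$ into at most three segments, on which $\tilde c_j$ and $\tilde w_j$ have constant slopes $\pi$ and $\mu$.

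The relaxation is solved by filling the segments with $\pi>0$ in order of non-increasing $\pi/\mu$, breaking ties by item and then from left to right. This order respects the order of the segments of each item. In the resulting $\hat x$, all items but at most one are at a corner. By proximity, a dynamic program over the weight differences from $\lfloor\hat x\rfloor$ then solves (A.1) for the fixed pair in time $\mathcal O^*(1)$.

*Degenerate pairs.* Call $(\vartheta,\xi)$ *degenerate* if $\vartheta\le\Delta D$, or $\xi\le\Delta D$, or $|\vartheta/d_j-\xi/b_j|\le D$ for some $j$ with $d_j,b_j>0$. There are $\mathcal O^*(W)$ such pairs, and we solve each separately. For all other pairs, any two corners of an item are more than $D$ apart.

*Separating the thresholds.* The *pattern* of a non-degenerate pair is the order of the corners of every item. It is determined by the position of $\vartheta/\xi$ among the ratios $d_j/b_j$, so there are at most $n+1$ patterns.

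A pattern determines the greedy order. Depending on where the greedy algorithm stops, we get one of at most $3n+1$ *profiles*. A profile names an exceptional item $j^*$ and, for every other item, the corner at which $\hat x$ places it. If all items are at corners, $j^*$ is arbitrary.

We enumerate the pattern, the profile, and the segment containing $x^*:=x_{j^*}$. Every other $x_j$ is restricted to the non-negative integers within distance $D$ of its corner. By proximity, some choice retains an optimum for any given non-degenerate pair.

Call $j\ne j^*$ a *$\xi$-item* if its corner is $\xi/b_j$, and a *$\vartheta$-item* otherwise. Each such $x_j$ lies on a known side of its other corners. For a $\vartheta$-item, the pattern and profile therefore determine whether $(b_jx_j-\xi)^+$ equals $0$ or $b_jx_j-\xi$. The same holds for the term $(d_jx_j-\vartheta)^+$ of a $\xi$-item, and the chosen segment settles both terms of $j^*$. Consequently, the weight and value in (A.1) take the forms

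$$A+A'+\mu x^*\qquad\text{and}\qquad C+C'+\pi x^*.$$

Here $\mu$ and $\pi$ are fixed. The integers $A,C$ depend only on $\vartheta$ and the $\vartheta$-items, and $A',C'$ depend only on $\xi$ and the $\xi$-items.

For each $\vartheta$, the numbers $A$ and $C$ range over intervals of length $\mathcal O^*(1)$. A dynamic program thus lists all attainable triples $(\vartheta,A,C)$, with witnesses, in total time $\mathcal O^*(W)$. The triples $(\xi,A',C')$ are listed in the same way.

*Combining the lists.* We have to choose an entry of each list and an integer $x^*$ of maximum total value, subject to two requirements.

1. The pair $(\vartheta,\xi)$ is non-degenerate and has the chosen pattern. For given $\vartheta$, this confines $\xi$ to a computable, possibly empty interval.
2. The weight is at most $W$, and $x^*$ lies in its segment. These are at most three inequalities $\alpha x^*\le\varphi+\varphi'$. Here $\alpha$ is a fixed integer with $0<|\alpha|\le2\Delta$, and $\varphi$ and $\varphi'$ are integers determined by the first and the second entry, respectively.

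For given entries, $x^*$ ranges over the integers of a bounded interval, and the first or last of them is optimal. So we may assume that one of the inequalities in the second requirement has slack $\rho\in\{0,\dots,|\alpha|-1\}$. We enumerate this inequality, $\rho$, and the residue $r$ of $\varphi$ modulo $|\alpha|$. We keep the entries with $\varphi\equiv r$ and $\varphi'\equiv\rho-r$, and substitute the integer $x^*=(\varphi+\varphi'-\rho)/\alpha$.

The value is now a sum of one function of each entry. At most four inequalities remain, each comparing a function of the first entry with a function of the second. Finding the best partner for an entry is thus an orthogonal range maximum query in at most four dimensions. In fixed dimension, range trees answer such queries in polylogarithmic time after near-linear preprocessing [2]. So all queries together take time $\mathcal O^*(W)$.

There are $\mathcal O^*(1)$ enumerated choices in total. Every candidate is feasible for (A.1) and is evaluated correctly, and the optimal value is attained by one of the candidates or by a degenerate pair. □
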